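# What Does It Cost to Certify the Top-$m$ Arms of a Misspecified Linear Bandit?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence identification of the $m$ best of $K$ arms whose means are within $\varepsilon$ of a $d$-dimensional linear model. The complexity of this problem is known only as the value of a max-min game. We determine its worst case over instances with gap $\Delta$, up to a factor that depends only on $d$. There are two phase transitions. The complexity grows with $K$ when $\Delta\le2\varepsilon$, with $\min\{m,K-m\}$ when $2\varepsilon<\Delta\le4\varepsilon$, and with neither when $\Delta>4\varepsilon$. At both transitions the critical exponent is $(d+3)/2$. We give an algorithm that attains these rates at every confidence level up to one logarithmic factor, with no lower-order term in $K$. Finally, if the answer need only be found and not certified, then the second transition disappears, the exponent drops to $(d-1)/2$, and $\varepsilon$ need not be known.

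## 1 Introduction

In Top-$m$ identification, a learner samples $K$ noisy arms in order to name the $m$ with the largest means. In the fixed-confidence version it must also certify its answer: it may stop only when the probability of a mistake is at most $\delta$. If the $m$-th and $(m+1)$-th means differ by $\Delta$, the worst case takes order $K\Delta^{-2}\log(1/\delta)$ samples for small $\delta$. When the means are linear in known $d$-dimensional features, $K$ is replaced by $d$.

Réda, Tirinzoni and Degenne [20] connected these two cases by letting each mean deviate from linearity by a known amount $\varepsilon$. They identified the optimal coefficient $T^\star(\mu)$ of $\log(1/\delta)$, the *characteristic time*, as the inverse value of a game over $m(K-m)$ half-spaces. They also showed that it equals the unstructured coefficient once $\varepsilon$ exceeds the range of the means.

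The game does not reveal how the complexity passes from $d$ to $K$. We ask how large $T^\star$ can be for given $d,K,m,\varepsilon$ and $\Delta$. At both ends of the model, the worst-case characteristic time is of the same order for every $m$. This turns out to be false in between.

**Contributions.** (1) We bound $T^\star(\mu)$ by the cost of sampling the arms within about $2\varepsilon$ of a separating level, plus a geometric term that involves neither $K$ nor $m$ (Theorem 1). (2) We determine the worst case of $T^\star$ for all values of the parameters, up to a factor $e^{O(d)}$ (Theorem 2). (3) We attain the upper bound at every $\delta$, up to a logarithm of the bound itself (Theorem 3). By comparison, the lower-order terms in [20, Theorem 2] involve powers of $K$ whenever $\varepsilon>0$. (4) We determine the critical exponent for finding the answer without certifying it, and attain it without knowing $\varepsilon$ (Theorem 4).

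**Related work.** Building on [6], Lattimore, Szepesvári and Weisz [15] showed that $O(d\log\log d)$ noiseless queries find an $O(\varepsilon\sqrt d)$-optimal arm, whereas accuracy $\Delta$ can require $\exp(\Omega(d\varepsilon^2/\Delta^2))$ queries. Their feature-dependent bound gives a uniform estimation error close to $3\varepsilon$ from a fine subset of the arms. This finds the top arms when $\Delta>6\varepsilon$. Dong and Yang [5] reach error $4\varepsilon$ in sparse models with exponentially many queries. Misspecified pure exploration is also studied in [4, 16, 23], and the effect of the ratio $\varepsilon/\Delta$ on regret in [22]. To our knowledge, no earlier work determines the two transitions or their exponents.

When an interval is given in advance for each item, counting the intervals near the boundary is a familiar measure of the cost of selection [8, 19]. In our setting the intervals must themselves be learned. The exponent $(d-1)/2$ comes from polytope approximation [3, 7], including its greedy versions [12], and it appears as a lower bound for active learning with a margin [2]. Our packing lemma adapts the volume argument of [3] and [18, Lemma 3], and we use it in the manner of an eluder dimension bound [21]. The distinction between finding and certifying is studied for unstructured bandits in [13]. Balagopalan et al. [1] proved that fixed-budget best-arm identification is no harder than its fixed-confidence version, up to logarithms. Our results show that it can be much easier in the present model.

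## 2 Setting

Pulling arm $k\in[K]$ returns an independent $\mathcal N(\mu_k,1)$ reward. The features $\phi_k\in\mathbb R^d$ are the rows of a known matrix $A$. For a known $\varepsilon>0$, the mean vector belongs to
$$\mathcal M=\{A\theta+\eta:\ \theta\in\mathbb R^d,\ \|\eta\|_\infty\le\varepsilon\}.$$
This is the model of [20] without its optional bound on $\|\mu\|_\infty$. We fix $\theta^\star$ with $\|\mu-A\theta^\star\|_\infty\le\varepsilon$. In upper bounds we assume that the features span $\mathbb R^d$, since otherwise we can work in their span.

Let $1\le m<K$, and order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. The *gap* is $\Delta=\mu_{(m)}-\mu_{(m+1)}$. When $\Delta>0$, the set of the $m$ best arms is denoted by $S^\star$. An algorithm with stopping time $\tau_\delta$ is *$\delta$-correct* if, for every $\mu\in\mathcal M$, it returns a wrong answer with probability at most $\delta$, and it stops almost surely when $\Delta>0$.

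An *alternative* is a vector $\lambda\in\mathcal M$ with $\lambda_i\ge\lambda_j$ for some $i\notin S^\star$ and $j\in S^\star$. Call $\omega\in\mathbb R_+^K$ *feasible* if $\sum_k\omega_k(\mu_k-\lambda_k)^2\ge2$ for every alternative $\lambda$, and set
$$T^\star(\mu)=\inf\Big\{\sum_k\omega_k:\ \omega\text{ feasible}\Big\}.$$
This is $1/H_\mu$ in the notation of [20]. Allowing ties in the alternatives changes nothing, because $(1-t)\lambda+t\varepsilon e_i\in\mathcal M$ breaks the tie for every $t\in(0,1)$. The change-of-measure argument of [9] gives, for $\delta\le1/2$ and any $\delta$-correct algorithm [20, Theorem 1],
$$\mathbb E_\mu[\tau_\delta]\ge T^\star(\mu)\log\frac1{2.4\,\delta}.\tag{1}$$

The letter $C$ denotes absolute constants whose value may change. The absolute constants $C_0,C_1\ge1$ are fixed.

## 3 Explicit bounds on the characteristic time

For $r,s>0$, define
$$W_\mu(r)=\inf_{\mu_{(m+1)}<c<\mu_{(m)}}\ \sum_{k:\,|\mu_k-c|\le r}\frac1{(\mu_k-c)^2},\qquad G(s)=\frac1{s^2}\Big(1+\frac\varepsilon s\Big)^{(d-1)/2}.$$
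Thus $W_\mu(r)$ is the cost of comparing with a level $c$ only those arms that lie in a window of radius $r$ around it.

**Theorem 1.** *Assume $\Delta>0$.*

*(a) For every $A$, every $\mu\in\mathcal M$ and every $s>0$,*
$$T^\star(\mu)\le2W_\mu(2\varepsilon+s)+C^dG(s).$$

*(b) If $\mu=A\theta+\eta$ with $\|\eta\|_\infty<\varepsilon$, then $T^\star(\mu)\ge W_\mu(\varepsilon-\|\eta\|_\infty)$. Moreover, for every $\mu\in\mathbb R^K$ there are one-dimensional features for which $\mu\in\mathcal M$ and $T^\star(\mu)\ge W_\mu(2\varepsilon)$.*

The proof is in Appendix B. If $\theta^\star$ were known, the linear part alone would classify every arm farther than $2\varepsilon$ from $c$. Estimating $\theta^\star$ by least squares can inflate that radius by a factor of order $\sqrt d$. Part (a) shows that the radius $2\varepsilon$ can be approached for an additive price.

### 3.1 The worst case has two phase transitions

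Let $\overline T$ be the supremum of $T^\star(\mu)$ over all $A\in\mathbb R^{K\times d}$ and all $\mu\in\mathcal M$ with gap $\Delta$. Put
$$m'=\min\{m,K-m\},\qquad \gamma_2=\Big(1-\frac{2\varepsilon}\Delta\Big)_+,\qquad\gamma_4=\Big(1-\frac{4\varepsilon}\Delta\Big)_+,\qquad p=\frac{d+3}2.$$
Negative powers of $0$ are read as $+\infty$.

**Theorem 2.** *For all $d\ge1$, $1\le m<K$ and $\varepsilon,\Delta>0$,*
$$C^{-d}F\le\Delta^2\,\overline T\le C^dF,\qquad\text{where}\quad F=\min\big\{K,\ \ m'\gamma_2^{-2}+\gamma_2^{-p},\ \ \gamma_4^{-p}\big\}.$$

See Appendix B for the proof. For fixed $d$, the three regimes are as follows.

| Gap | Order of $\Delta^2\overline T$ |
|---|---|
| $\Delta\le2\varepsilon$ | $K$ |
| $2\varepsilon<\Delta\le4\varepsilon$ | $\min\{K,\ m'\gamma_2^{-2}+\gamma_2^{-(d+3)/2}\}$ |
| $\Delta>4\varepsilon$ | $\min\{m',\ \gamma_4^{-(d+3)/2}\}$ |

A window of width $4\varepsilon$ fits inside the gap only in the last regime. In the middle regime it can be shifted so that it meets only the smaller side of the answer. Near a transition, order $\gamma^{-(d-1)/2}$ directions in feature space must each be checked to accuracy $\gamma\Delta$, which gives the exponent $p$. In particular, the exponent in $G$ is optimal.

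**Remark.** The lower bound of [14] uses only alternatives whose exchanged pair contains the $m$-th or the $(m+1)$-th best arm. It is noted in [20] that this restriction is lossy. The loss is in fact unbounded. For $\Delta>2\varepsilon$, run the proof of Theorem 1(a) with $s=\gamma_2\Delta/3$, once at $c=\mu_{(m)}-s$ and once at $c=\mu_{(m+1)}+s$, giving window weight only to those two arms. This bounds the restricted characteristic time by $C^d\gamma_2^{-p}\Delta^{-2}$. At $\Delta=3\varepsilon$ and $m=K/2$, the full characteristic time can be larger by a factor of order $K$.

## 4 The MisScan algorithm

The allocation behind Theorem 1 depends on $\mu$ and on the level $c$. We now describe an algorithm that knows neither. It cannot afford to pull every arm, or even to take a union bound over the arms.

### 4.1 Algorithm

Let $C_0$ be the constant of Lemma 1 (Appendix A), and set
$$\kappa=15\cdot11^d,\qquad N(a)=C_0^d\Big(\frac{5(\varepsilon+a)}{2a}\Big)^{(d-1)/2},\qquad\beta(a)=\frac{32\kappa^2N(a)}{a^2}.$$
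The function $\beta$ is continuous and decreasing, and tends to infinity at $0$.

> **Algorithm 1 (MisScan).** For stages $i=0,1,2,\dots$, using fresh samples:
>
> 1. Set $B=2^i\beta(1)$, let $a\le1$ solve $\beta(a)=B$, and set $\rho=\varepsilon+a$ and $\ell=5\log(B/\delta)$.
> 2. Set $\Theta=\mathbb R^d$, cut with every arm of $Q_0$, and form the cells.
> 3. Scan each cell upward and downward, each time for $\lfloor18B\rho^2\rfloor$ steps or until its pool is empty. After each step, cut with the selected arm with probability $q=a^2/(\kappa\rho^2)$.
> 4. Run at most $\lfloor13B\ell\rfloor$ rounds of the stopping rule.
>
> A stage is abandoned if $\Theta$ or one of the intervals below becomes empty.

**Cuts.** To *cut with arm $k$* is to obtain an estimate $\hat\mu_k$ and intersect $\Theta$ with $\{\theta:|\phi_k^\top\theta-\hat\mu_k|\le\rho\}$. The algorithm uses the mean of $\lceil2\ell/a^2\rceil$ new samples. A cut is *accurate* if $|\hat\mu_k-\mu_k|\le a$. Accurate cuts never remove $\theta^\star$.

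**Initialization phase.** Lemma 2 provides a set $Q_0$ of at most $11^d$ arms, and a representative $\pi(k)\in Q_0$ for each arm $k$. After cutting with $Q_0$, pick $\hat\theta\in\Theta$ and let $v$ be the $m$-th largest entry of $A\hat\theta$. The arms with $\phi_k^\top\hat\theta>v+7\rho$ form one *cell*, and those with $\phi_k^\top\hat\theta<v-7\rho$ form another. Split $[v-7\rho,v+7\rho]$ into 14 intervals of length $\rho$. The remaining arms are grouped into cells according to $\pi(k)$ and the interval containing $\phi_k^\top\hat\theta$. There are at most $\kappa$ cells.

**Scans.** An *upward scan* starts from a pool $P$ of arms, here a whole cell. Each step selects a pair $(k,\theta)\in P\times\Theta$ that maximizes $\phi_k^\top\theta$, removes $k$ from $P$, and may cut with $k$. A *downward scan* minimizes instead. A step requires at most $K$ linear programs in $d$ variables.

Cutting after every step would spend order $\ell/a^2$ samples on each selected arm of the window, although many of these need only order $\ell/\rho^2$. Cutting at random avoids this cost and leaves few other arms undecided.

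**Stopping rule.** We run LUCB [11], starting from the intervals
$$I_k=\Big[\min_{\theta\in\Theta}\phi_k^\top\theta-\varepsilon,\ \max_{\theta\in\Theta}\phi_k^\top\theta+\varepsilon\Big].$$
In each round, let $J$ be the $m$ arms whose intervals have the largest midpoints. Let $j\in J$ have the smallest lower endpoint, and let $j'\notin J$ have the largest upper endpoint. If $\min I_j>\max I_{j'}$, stop and return $J$. Otherwise pull $j$ and $j'$. After the $t$-th pull of an arm in this phase, intersect its interval with the interval of radius $\sqrt{2\ell/t}$ around the mean of these $t$ rewards.

### 4.2 Sample complexity

**Theorem 3.** *Let $\varepsilon\le1$ and $\delta\in(0,1)$. MisScan is $\delta$-correct, and for every $\mu\in\mathcal M$ with $\Delta>0$,*
$$\mathbb E_\mu[\tau_\delta]\le C\,\Gamma\log\frac\Gamma\delta,\qquad\text{where}\quad\Gamma=\inf_{0<s\le1}\big\{W_\mu(2\varepsilon+s)+C_1^d\,G(s)\big\}.$$
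*If also $\Delta\le1$, then $\Gamma\le C^dF/\Delta^2$.*

The proof is in Appendix C. Arms outside the window do not enter the bound, however many there are. For fixed $d$ and $\varepsilon,\Delta\le1$, inequality (1) and Theorem 2 show that MisScan is minimax optimal up to a logarithm for all $\delta\le1/4$. It is optimal up to a constant if also $\delta\le\Delta^2/F$.

## 5 Finding the answer without certifying it

It is shown in [20, Section 3.1] that a $\delta$-correct algorithm cannot benefit from a misspecification smaller than the bound it was given. This limitation comes from certification alone, and so does the transition at $4\varepsilon$.

**Theorem 4.** *Let $d\ge2$, and write $\varepsilon^\star=\min_\theta\|\mu-A\theta\|_\infty$.*

*(a) There is an algorithm that is given only $A$, $m$ and a budget $T\ge2$, and has the following guarantee. For every $\mu\in\mathbb R^K$ with $2\varepsilon^\star<\Delta\le1$, its error probability is at most*
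$$T\exp\Big(-\frac{T\Delta^2\gamma^{(d-1)/2}}{C^d\log^3T}\Big),\qquad\text{where}\quad\gamma=1-\frac{2\varepsilon^\star}\Delta.$$

*(b) Let $\Delta>0$ and $0<\gamma\le1/10$, and suppose that $n=\min\{K-m+1,\lceil(20\gamma)^{-(d-1)/2}\rceil\}\ge4$. There is a matrix $A$ on which every algorithm with budget $T\le n/(4\Delta^2)$ errs with probability at least $1/2$, for some $\mu$ with gap $\Delta$ and $2\varepsilon^\star\le(1-\gamma)\Delta$.*

The proof is in Appendix D. For example, fix $d$ and take $\Delta=3\varepsilon$ and $m=K/2$. The answer can always be found with $\tilde O(\Delta^{-2})$ samples, yet certifying it can take $\Omega(K\Delta^{-2})$. Even for $m=1$, with $K$ large, the two worst-case costs differ by a factor $\gamma^{-2}$, up to logarithms.

## 6 Discussion

Our rates are sharp for each fixed dimension. The factor $C^d$ makes them uninformative when $d$ is large and $\Delta\gg\varepsilon$, where the bounds of [15] remain the relevant ones. An exponential factor is necessary when $\Delta/\varepsilon$ is constant [15], but we have not determined its base. We also do not know to what extent the $\log\Gamma$ in Theorem 3 can be removed. The constants in MisScan were chosen for the proof, and we make no claim about its practical performance.

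## References

[1] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. ICML, 2026. arXiv:2602.03972.

[2] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice. On margin-based cluster recovery with oracle queries. NeurIPS, 2021.

[3] E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[4] R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. ICML, 2021.

[5] J. Dong, L. Yang. Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998, 2023.

[6] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[7] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

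[8] T. Feder, R. Motwani, R. Panigrahy, C. Olston, J. Widom. Computing the median with uncertainty. *SIAM J. Comput.* 32, 2003.

[9] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[10] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[11] S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.

[12] G. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Comput. Math. Math. Phys.* 32, 1992.

[13] J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.

[14] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17, 2016.

[15] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020. arXiv:1911.07676.

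[16] Z. Li, T. Ma, C. Hua, R. Zhu. Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073, 2025.

[17] V. Milman. Inégalité de Brunn–Minkowski inverse et applications à la théorie locale des espaces normés. *C. R. Acad. Sci. Paris* 302, 1986. See also G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, 1989, Chapter 7.

[18] M. Naszódi, F. Nazarov, D. Ryabogin. Fine approximation of convex bodies by polytopes. arXiv:1705.01867, 2017.

[19] L. Oettershagen. Top-k on a budget: adaptive ranking with weak and strong oracles. Preprint, 2026.

[20] C. Réda, A. Tirinzoni, R. Degenne. Dealing with misspecification in fixed-confidence linear Top-m identification. NeurIPS, 2021. arXiv:2111.01479.

[21] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[22] W. Zhang, J. He, Z. Fan, Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390, 2023.

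[23] Y. Zhu, J. Katz-Samuels, R. Nowak. Near instance optimal model selection for pure exploration linear bandits. arXiv:2109.05131, 2021.

# Appendix

## A Geometric tools

We use Milman's ellipsoid theorem [17] in the following form. For every symmetric convex body $P\subset\mathbb R^d$ there is a centered ellipsoid $E$ such that $P$ is covered by $C^d$ translates of $E$, and the polar body $P^\circ$ is covered by $C^d$ translates of $E^\circ$.

**Lemma 1 (Packing).** *Let $0<g\le R$. Suppose that $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$ satisfy $0\le(x_t-x_u)^\top y_t\le R$ for all $t,u$, and $(x_t-x_u)^\top y_t\ge g$ for $u<t$. Then $n\le C_0^d(R/g)^{(d-1)/2}$.*

*Proof.* Rescale so that $R=1$, and assume $n\ge2$. After projecting onto the span of the differences $x_t-x_u$, we may assume that their convex hull $P$ is a symmetric convex body. We have $x_t\in x_1+P$ and $y_t\in P^\circ$ for all $t$, and $y_t\ne0$ for $t\ge2$.

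Apply a linear map to the $x_t$ and its inverse transpose to the $y_t$, so that Milman's ellipsoid becomes the unit ball. By pigeonhole, there is $I\subseteq\{2,\dots,n\}$ with $|I|\ge(n-1)/C^{2d}$ such that the $x_t$ with $t\in I$ lie in one unit ball, and the $y_t$ with $t\in I$ lie in another.

For $u<t$ and $\alpha,\alpha'\ge1$, the inequality $\|z+z'\|^2\ge4z^\top z'$ gives
$$\|(x_t+\alpha y_t)-(x_u+\alpha'y_u)\|^2\ge4\alpha(x_t-x_u)^\top y_t+4\alpha'(x_u-x_t)^\top y_u\ge4g.$$
For $t\in I$, take the open cylinder of radius $\sqrt g$ and length $1$ whose axis starts at $x_t+y_t$ and points along $y_t$. These cylinders are disjoint and lie in a common ball of radius $4$. If $V_d$ is the volume of the unit ball, then
$$|I|\,g^{(d-1)/2}V_{d-1}\le4^dV_d\le2\cdot4^dV_{d-1}.\qquad\square$$

**Lemma 2 (Representatives).** *There are $Q_0\subseteq[K]$ with $|Q_0|\le11^d$ and a map $\pi:[K]\to Q_0$ such that $|(\phi_k-\phi_{\pi(k)})^\top\theta|\le\|A\theta\|_\infty/5$ for all $k$ and $\theta$. For any numbers $\hat\mu_k$, any two points of $\{\theta:|\phi_k^\top\theta-\hat\mu_k|\le\rho\ \ \forall k\in Q_0\}$ satisfy*
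$$\|A(\theta-\theta')\|_\infty\le5\rho/2.\tag2$$

*Proof.* The features lie in the unit ball of the norm dual to $\theta\mapsto\|A\theta\|_\infty$. Take a maximal $1/5$-separated subset of them in that norm. It is a $1/5$-net, and it has at most $11^d$ points by comparing volumes. Finally, $\|A(\theta-\theta')\|_\infty\le2\rho+\|A(\theta-\theta')\|_\infty/5$, which gives (2). $\square$

Fix an accuracy $a$, set $\rho=\varepsilon+a$, and fix a level $c$ in the gap. Call arm $k$ *low* if $\mu_k<c-2\varepsilon-4a$, *high* if $\mu_k>c+2\varepsilon+4a$, and *near* otherwise. A step $(k,\theta)$ of an upward scan is *productive* if $k$ is low and $\phi_k^\top\theta+\varepsilon\ge c$. A step of a downward scan is productive if $k$ is high and $\phi_k^\top\theta-\varepsilon\le c$.

**Lemma 3 (Scans).** *Suppose that $\Theta$ has been cut with all of $Q_0$ and that all cuts are accurate. Then, in any one scan, at most $N(a)$ productive steps are followed by a cut.*

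*Proof.* By symmetry, consider an upward scan. List these steps in order as $(k_t,\theta_t)$, and set $x_t=\phi_{k_t}$ and $y_t=\theta_t$.

If $u>t$, arm $k_u$ was in the pool at step $t$, so $(x_t-x_u)^\top y_t\ge0$. If $u<t$, the cut with $k_u$ gives
$$x_u^\top y_t\le\mu_{k_u}+\varepsilon+2a<c-\varepsilon-2a\le x_t^\top y_t-2a.$$
For every $u$ we also have $x_u^\top\theta^\star\le c-\varepsilon\le x_u^\top y_u$. By (2), it follows that $|x_u^\top y_t-(c-\varepsilon)|\le5\rho/2$ for all $t,u$. Lemma 1 applies with $R=5\rho$ and $g=2a$. $\square$

**Lemma 4 (Hard features).** *Let $0<h\le1/5$ and $\sigma\in\{-1,1\}$. There are an integer $n\ge(10h)^{-(d-1)/2}$ and vectors $x_1,\dots,x_n,y_0,\dots,y_n\in\mathbb R^d$ such that*
$$x_t^\top y_t=1\quad(t\ge1),\qquad h\le\sigma(x_u^\top y_t-1)\le\tfrac12\quad(u\ne t).$$
*If $\sigma=-1$, the first coordinate of every $y_t$ lies in $[3/4,1]$.*

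*Proof.* Let $z_1,\dots,z_n$ be a maximal $\sqrt{10h/9}$-separated subset of the ball of radius $1/3$ in $\mathbb R^{d-1}$. It is also a cover, so comparing volumes gives the bound on $n$. Set
$$x_u=\frac{(1,\,-2\sigma z_u)}{1-\sigma\|z_u\|^2},\qquad y_t=(1+\sigma\|z_t\|^2,\ z_t),\qquad y_0=(1+\sigma/4,\ 0).$$
Then
$$\sigma(x_u^\top y_t-1)=\frac{\|z_t-z_u\|^2}{1-\sigma\|z_u\|^2}\quad(t\ge1),\qquad\sigma(x_u^\top y_0-1)=\frac{1/4+\|z_u\|^2}{1-\sigma\|z_u\|^2}.$$
The denominators lie in $[8/9,10/9]$, and the claims follow. $\square$

## B Bounds on the characteristic time

### B.1 Proof of Theorem 1

**Upper bound.** Fix $c$ in the gap, let $a=s/4$, and use exact cuts $\hat\mu_k=\mu_k$. Cut with $Q_0$. Then scan all low arms upward and all high arms downward, cutting after exactly the productive steps. By Lemma 3, the set $Q$ of arms used in cuts has size at most $11^d+2N(a)$.

For every $\theta$ in the final set $\Theta$, every low arm satisfies $\phi_k^\top\theta+\varepsilon<c$. Indeed, either its step was not productive, or its cut gives $\phi_k^\top\theta+\varepsilon\le\mu_k+2\varepsilon+a<c$. Likewise, every high arm satisfies $\phi_k^\top\theta-\varepsilon>c$. Define
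$$\omega_k=\frac2{a^2}\mathbf 1\{k\in Q\}+\frac2{(\mu_k-c)^2}\mathbf 1\{k\text{ is near}\}.$$

Let $\lambda=A\theta+\eta$ with $\|\eta\|_\infty\le\varepsilon$ and $\sum_k\omega_k(\mu_k-\lambda_k)^2<2$. Then $|\lambda_k-\mu_k|<a$ on $Q$, so $\theta\in\Theta$. Hence $\lambda_k$ and $\mu_k$ lie strictly on the same side of $c$ for all low and high arms. The same holds for near arms, because $|\lambda_k-\mu_k|<|\mu_k-c|$.

Thus $\lambda$ is not an alternative, and $\omega$ is feasible. Since $2|Q|/a^2\le C^dG(s)$, taking the infimum over $c$ proves (a).

**Lower bound.** Suppose that $\mathcal M$ contains every vector obtained from $\mu$ by lowering one arm of $S^\star$ and raising one arm outside $S^\star$, each by at most $r$. We show that $T^\star(\mu)\ge W_\mu(r)$.

Let $\omega$ be feasible, let $0<t<1$, and put $r_k=\min\{r,t/\sqrt{\omega_k}\}$. For $j\in S^\star$ and $i\notin S^\star$, lowering $j$ by $r_j$ and raising $i$ by $r_i$ costs at most $2t^2<2$. The result is therefore not an alternative, so $\mu_i+r_i<\mu_j-r_j$.

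Consequently, some $c$ in the gap satisfies $r_k<|\mu_k-c|$ for all $k$. If $|\mu_k-c|\le r$, this forces $\omega_k>t^2/(\mu_k-c)^2$. Summing and letting $t\to1$ proves the claim.

The hypothesis holds with $r=\varepsilon-\|\eta\|_\infty$. It holds with $r=2\varepsilon$ for $\theta=1$ and the features $\phi_k=\mu_k-\varepsilon$ on $S^\star$, $\phi_k=\mu_k+\varepsilon$ elsewhere. This proves (b). $\square$

### B.2 Proof of Theorem 2

Replacing $(\mu,m)$ by $(-\mu,K-m)$ if necessary, we assume $m=m'\le K/2$.

**Step 1. Upper bounds.** The allocation $\omega_k=8/\Delta^2$ is always feasible, which gives the term $K$.

If $\gamma_2>0$, take $s=\gamma_2\Delta/3$ and $c=\mu_{(m)}-s$. Every arm outside $S^\star$ is at distance at least $2\varepsilon+2s$ from $c$, so $W_\mu(2\varepsilon+s)\le m/s^2$.

If $\gamma_4>0$, take $s=\gamma_4\Delta/3$ and let $c$ be the midpoint of the gap. The window is then empty.

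In both cases $\varepsilon<\Delta/2$, so $G(\gamma\Delta/3)\le C^d\gamma^{-p}\Delta^{-2}$ for the corresponding $\gamma$. Theorem 1(a) gives the other two terms of $F$.

**Step 2. A counting argument.** The lower bounds rely on the following lemma.

**Lemma 5.** *Let $0<\gamma\le1$, and let $n,L$ be positive integers. Take one or two disjoint sets of at least $L$ arms each, and split each as evenly as possible into $n'=\min\{n,L\}$ blocks. Let group $t$ be the union of the $t$-th blocks. Suppose that, for every $t$ and every choice of one arm in each block of group $t$, some alternative moves the chosen arms by at most $\Delta$, moves the rest of group $t$ by at most $\gamma\Delta$, and moves no other arm. Then*
$$\Delta^2T^\star(\mu)\ge\min\{L/2,\ n\gamma^{-2}\}.$$

*Proof.* Each block has at least $b=L/(2n')$ arms. Let $\omega$ be feasible, with total weight $\Omega_t$ on group $t$. Choosing the lightest arm of each block gives $2\le\Omega_t\Delta^2(1/b+\gamma^2)$. Hence $\Delta^2\Omega_t\ge\min\{b,\gamma^{-2}\}$. Sum over the $n'$ groups. $\square$

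**Step 3. The case $\Delta\le2\varepsilon$.** Let $\mu$ equal $\Delta$ on $m$ arms and $0$ elsewhere. Every level in the gap has all the arms in its window of radius $2\varepsilon$. Theorem 1(b) gives $\Delta^2\overline T\ge K$.

**Step 4. The case $2\varepsilon<\Delta\le4\varepsilon$.** Keep the same $\mu$ and write $\gamma=\gamma_2$. A window of radius $2\varepsilon$ either contains all the arms, or misses one of the two values. In the second case, the other value is within $\gamma\Delta\le2\varepsilon$ of the level. Theorem 1(b) gives
$$\Delta^2\overline T\ge\min\{K,m\gamma^{-2}\}.\tag3$$

It remains to prove that $\Delta^2\overline T\ge C^{-d}\min\{K,\gamma^{-p}\}$. For $\gamma>1/10$ this follows from (3). Otherwise, apply Lemma 4 with $\sigma=-1$ and $h=2\gamma$. Give the arms of $S^\star$ the feature $\Delta e_1$. Split the other $L=K-m$ arms into groups as in Lemma 5, and give group $u$ the feature $(\Delta-\varepsilon)x_u$.

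Under any parameter $y_t$, the arms of $S^\star$ have linear part in $[3\Delta/4,\Delta]$, which is within $\varepsilon$ of their mean. The arms of a group $u\ne t$ have linear part in $[0,\varepsilon]$, because
$$(\Delta-\varepsilon)(1-2\gamma)=\tfrac\Delta2(1+\gamma)(1-2\gamma)\le\tfrac\Delta2(1-\gamma)=\varepsilon.$$
Taking $t=0$ shows that $\mu\in\mathcal M$.

For $t\ge1$, group $t$ has linear part $\Delta-\varepsilon$. We may therefore give any one of its arms the value $\Delta$, give its other arms the value $\Delta-2\varepsilon=\gamma\Delta$, and leave all remaining arms unchanged. This is an alternative. Lemma 5 gives $\Delta^2\overline T\ge\min\{K/4,\,20^{-(d-1)/2}\gamma^{-p}\}$.

**Step 5. The case $\Delta>4\varepsilon$.** Write $\gamma=\gamma_4$. Since $\gamma_2>1/2$, we have $F\le C^d\min\{m,\gamma^{-p}\}$. Let $\mu$ equal $\Delta/2$ on $m$ arms and $-\Delta/2$ elsewhere. With the features $\phi_k=\mu_ke_1$, the alternative $\lambda=0$ gives $\Delta^2\overline T\ge8$. This suffices when $\gamma>1/15$.

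Otherwise, apply Lemma 4 with $\sigma=1$ and $h=3\gamma$. Split both $S^\star$ and its complement into blocks, with $L=m$. In group $u$, give the arms of $S^\star$ the feature $\varepsilon x_u$ and the other arms the feature $-\varepsilon x_u$. For $t\ne u$,
$$\tfrac\Delta2-\varepsilon=\tfrac\Delta4(1+\gamma)\le\tfrac\Delta4(1-\gamma)(1+3\gamma)\le\varepsilon x_u^\top y_t\le\tfrac32\varepsilon\le\tfrac\Delta2.$$
So $y_t$ fits every group other than group $t$ to within $\varepsilon$. In particular, $y_0$ shows that $\mu\in\mathcal M$.

For $t\ge1$, the two blocks of group $t$ have linear parts $\varepsilon$ and $-\varepsilon$. Give one arm in each block the value $0$. Give the other arms of the two blocks the values $2\varepsilon$ and $-2\varepsilon$, which moves them by $\gamma\Delta/2$. This is an alternative. Lemma 5 gives $\Delta^2\overline T\ge\min\{m/2,\,30^{-(d-1)/2}\gamma^{-p}\}$. $\square$

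## C $\delta$-correctness and sample complexity of MisScan

### C.1 Correctness

In every stage we have $\rho\le2$ and $Ba^2\ge32\kappa^2$. Hence $B\ge8\cdot10^5$ and $\ell\ge67$. Let $\mathcal E$ be the event that all cuts of the stage are accurate and that every empirical interval of its stopping phase contains the true mean.

There are at most $11^d+36\kappa B\rho^2\le B^2$ cuts. The stopping phase pulls at most $26B\ell$ distinct arms, each at most $13B\ell$ times. Generate its noise from an i.i.d. table whose rows are assigned to the arms in the order of their first pull. Only $338B^2\ell^2$ partial averages of this table can be used, whatever the value of $K$.

Each cut and each partial average fails with probability at most $2e^{-\ell}$. Since $680\ell^2\le e^{2\ell/5}$,
$$\mathbb P(\mathcal E^c)\le680B^2\ell^2e^{-\ell}\le B^2e^{-3\ell/5}\le\delta/B.$$
On $\mathcal E$, we have $\theta^\star\in\Theta$ and $\mu_k\in I_k$ for all $k$, so any returned set is correct. The sum of $\delta/B$ over the stages is less than $\delta$. Almost sure termination follows from the bound on the expectation below.

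### C.2 Analysis under a good event

Fix $c$ in the gap. Call a stage *large* if, for its value of $a$,
$$\sum_{k\text{ near}}(\mu_k-c)^{-2}\le B.\tag4$$
We show that a large stage returns an answer with probability at least $7/8$.

**Step 1. On $\mathcal E$, no cell contains both a low and a high arm.** By (2), $\|A\hat\theta-\mu\|_\infty\le7\rho/2$, and so $|v-\mu_{(m)}|\le7\rho/2$. The upper outer cell is therefore contained in $S^\star$, and the lower one in its complement.

For two arms $k,k'$ in any other cell, Lemma 2 gives
$$|\mu_k-\mu_{k'}|\le2\varepsilon+|(\phi_k-\phi_{k'})^\top\hat\theta|+\tfrac25\|A(\theta^\star-\hat\theta)\|_\infty\le2\varepsilon+2\rho=4\varepsilon+2a.$$
A low arm and a high arm differ by more than $4\varepsilon+8a$, which proves the claim.

**Step 2. There are few productive steps.** In each cell, call the upward scan *relevant* if the cell has no high arm, and the downward scan relevant otherwise. Let $Z$ be the total number of productive steps in relevant scans.

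Whether a step is productive is determined before its coin is tossed. The coins of these steps can thus be read in order from an i.i.d. Bernoulli$(q)$ sequence. On $\mathcal E$, at most $\kappa N(a)$ of them lead to a cut, by Lemma 3. Since $qB\rho^2=32\kappa N(a)$, Chernoff's bound gives
$$\mathbb P\big(\mathcal E\cap\{Z>B\rho^2\}\big)\le\mathbb P\big(\mathrm{Bin}(\lceil B\rho^2\rceil,q)\le\kappa N(a)\big)\le e^{-4}.$$
In Steps 3 and 4 we assume that $\mathcal E$ holds and that $Z\le B\rho^2$. This has probability at least $7/8$.

**Step 3. At most $Z$ low or high arms have $c\in I_k$.** By (4), the number of near arms is at most $(2\varepsilon+4a)^2B\le16B\rho^2$. Consider a low arm $k$ that is not selected at a productive step of the upward scan of its cell. That scan is relevant, by Step 1.

If $k$ is selected at an unproductive step, then $\max_\Theta\phi_k^\top\theta+\varepsilon<c$ at that step. If $k$ is never selected, then the scan ran for more than $17B\rho^2$ steps. One of these steps must have been unproductive and selected a low arm. As $k$ was in the pool at that step, the same inequality holds.

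The set $\Theta$ only shrinks, so $I_k$ lies below $c$. High arms are treated symmetrically.

**Step 4. The stopping phase ends.** In a round that does not stop, $c\in I_j\cup I_{j'}$. To see this, suppose that neither interval contains $c$.

- If $I_j$ is above $c$ and $I_{j'}$ is below, the algorithm stops.
- If both are above $c$, then $m+1$ means exceed $c$, which is impossible.
- If both are below $c$, then $K-m+1$ means are below $c$, which is impossible.
- If $I_j$ is below $c$ and $I_{j'}$ is above, the order of the midpoints is violated.

Charge the round to a pulled arm whose interval contains $c$. After $t$ pulls, an interval has length at most $2\sqrt{2\ell/t}$. So arm $k$ is charged at most $1+8\ell/(\mu_k-c)^2$ times.

For a near arm we have $|\mu_k-c|\le6$, so this is at most $9\ell/(\mu_k-c)^2$. For any other arm we have $|\mu_k-c|>2\rho$, so it is at most $3\ell/\rho^2$. By (4) and Step 3, at most $9\ell B+3\ell Z/\rho^2\le12B\ell$ rounds are charged. The stage therefore returns an answer.

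**Step 5. Computing the sample complexity.** In any stage, the expected number of cuts is at most $11^d+36\kappa B\rho^2q\le37Ba^2$. Each cut uses at most $3\ell/a^2$ samples. Including the stopping phase, the expected cost of a stage is at most $137B\ell$.

Fix $s\in(0,1]$, and choose $c$ so that its window sum at radius $2\varepsilon+s$ is at most $W_\mu(2\varepsilon+s)+1$. Let
$$B^\star=\max\{W_\mu(2\varepsilon+s)+1,\ \beta(s/4)\}.$$
Every stage with $B\ge B^\star$ has $4a\le s$ and is large. The first such stage has $B\le2B^\star$. The stages are independent, so the $t$-th stage after it is reached with probability at most $8^{-t}$. The product $B\ell$ grows by a factor between $2$ and $4$ per stage. Summing gives
$$\mathbb E_\mu[\tau_\delta]\le CB^\star\log(B^\star/\delta).$$
For a suitable $C_1$ we have $1+\beta(s/4)\le C_1^dG(s)$. Taking the infimum over $s$ proves the first bound of Theorem 3.

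Finally, let $\Delta\le1$. Taking $s=1$ and $c$ at the midpoint of the gap gives $\Gamma\le4K/\Delta^2+C^d$. Together with the two choices of $(s,c)$ in Step 1 of Appendix B.2, this yields $\Gamma\le C^dF/\Delta^2$. $\square$

## D Proof of Theorem 4

### D.1 Upper bound

Choose $\theta^\star$ with $\|\mu-A\theta^\star\|_\infty=\varepsilon^\star$. A *measurement* is the mean of a batch of new samples of one arm. We first describe a run with guesses $D$ for $\Delta$ and $b\le1$ for $\gamma$. The guesses are *right* if $D\le\Delta<2D$ and $b\le\gamma<2b$. A measurement is *good* if its error is less than $D/4$.

**Step 1. Candidates.** Measure the arms of $Q_0$ and set
$$\Theta=\{\theta:|\phi_k^\top\theta-\hat\mu_k|\le5D/4\ \ \forall k\in Q_0\}.$$
Abandon the run if $\Theta$ is empty. By (2), $\Theta$ has diameter at most $4D$ in the norm $\|A\cdot\|_\infty$. Take a $(bD/4)$-net of $\Theta$, contained in $\Theta$, of size at most $(33/b)^d$.

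A *candidate* is a set $S$ of $m$ arms such that some net point $\theta_S$ satisfies
$$(\phi_j-\phi_i)^\top\theta_S\ge bD/2\qquad\text{for all }j\in S,\ i\notin S.$$
Each net point gives at most one candidate. With right guesses and good measurements, $\theta^\star$ belongs to $\Theta$. It separates $S^\star$ from its complement by at least $\Delta-2\varepsilon^\star\ge bD$, so $S^\star$ is a candidate.

**Step 2. Small witnesses.** We claim that every $P\subseteq[K]$ has a subset $Q$ with
$$|Q|\le N':=1+C_0^d(24/b)^{(d-1)/2}$$
such that every candidate containing $Q$ contains $P$.

Start with $Q=\emptyset$. While some candidate $S_t$ contains $Q$ but not $P$, put $\theta_t=\theta_{S_t}$ and add to $Q$ a minimizer $k_t$ of $\phi_k^\top\theta_t$ over $P$. Then $k_t\notin S_t$, so $Q$ grows and the process ends, say after $n$ steps.

The quantity $(\phi_{k_u}-\phi_{k_t})^\top\theta_t$ is nonnegative for all $t,u$, and it is at least $bD/2$ for $u<t$. Let $v(\theta)$ be the $m$-th largest entry of $A\theta$. For $t,u<n$, we have $k_u\notin S_u$ and $k_t\in S_n$. Therefore
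$$\phi_{k_u}^\top\theta_t\le v(\theta_u)+4D\le v(\theta_n)+8D,\qquad\phi_{k_t}^\top\theta_t\ge v(\theta_n)-4D.$$
Lemma 1 applies to $x_t=\phi_{k_t}$ and $y_t=-\theta_t$ for $t<n$, with $R=12D$ and $g=bD/2$. This proves the claim.

Symmetrically, every $P$ has a subset of size at most $N'$ such that every candidate disjoint from that subset is disjoint from $P$.

**Step 3. Halving.** For each of the 25 levels $c=v(\hat\theta)+iD/2$ with $|i|\le12$, where $\hat\theta\in\Theta$ is fixed, we run the halving method of [10] on the full list of candidates.

While at least two candidates remain, let $P$ be the set of arms that belong to more than half of them. Take the first kind of witness for $P$ and the second kind for its complement. Measure these arms, label an arm "top" if its measurement exceeds $c$, and discard the candidates that disagree with a label.

If some label disagrees with $P$, at least half of the candidates are discarded. Otherwise, every survivor equals $P$. In both cases the list is at least halved. So a run outputs at most 25 sets and, whatever the guesses, makes at most
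$$n(b)=11^d+50N'd\log_2(33/b)\le C^db^{-(d-1)/2}\log(2/b)$$
measurements.

Suppose the guesses are right and the measurements are good. Then $|v(\hat\theta)-\mu_{(m)}|\le5D$, so one of the levels lies in $[\mu_{(m)}-3D/4,\ \mu_{(m)}-D/4]$. At that level every label is correct, and the run outputs $S^\star$.

**Step 4. Removing the guesses.** Let $H=1+\lceil2\log_2T\rceil$. Perform one run for each pair $D,b\in\{2^{-i}:0\le i<H\}$, with batches of size $\lfloor T/(2H^2n(b))\rfloor$. Skip a run if this size is zero. The runs use at most $T/2$ samples.

Next, while two distinct output sets $S,S'$ remain, measure one arm of $S\setminus S'$ and one arm of $S'\setminus S$, with batches of size $\lfloor T/(100H^2)\rfloor$. Discard the set whose arm has the lower measurement. This also uses at most $T/2$ samples. Return the surviving set, or an arbitrary set if there is none or the batch size is zero. If $S^\star$ is among the outputs and these measurements have error less than $\Delta/2$, then $S^\star$ is returned.

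Let $X=T\Delta^2\gamma^{(d-1)/2}/(C^d\log^3T)$, with $C$ large. The claimed bound $Te^{-X}$ is trivial unless $X>\log T$. In that case $\Delta,\gamma\ge T^{-2}$, so the right guesses are on the grid, and $\log(2/b)\le H$.

The batch sizes $t$ of the right run and of the final comparisons are then positive and satisfy $tD^2/32\ge2X$, where $D$ is the right guess. Each of these measurements has error at least $D/4$ with probability at most $2e^{-2X}\le e^{-X}$. There are at most $T$ of them, which proves (a). $\square$

### D.2 Lower bound

We use the needle argument of [6, 15] with the features of Lemma 4. Let $\varepsilon=(1-\gamma)\Delta/2$, $\sigma=-1$ and $h=2\gamma$. Give arms $u=1,\dots,n$ the features $(\Delta-\varepsilon)x_u$. Give $m-1$ further arms the feature $\Delta e_1$, and all remaining arms the feature $0$.

Let $\mu^0$ equal $\Delta$ on those $m-1$ arms and $0$ elsewhere, and let $\mu^t=\mu^0+\Delta e_t$ for $t\in[n]$. The computation in Step 4 of Appendix B.2 shows that $\|\mu^t-Ay_t\|_\infty\le\varepsilon$. Each $\mu^t$ has gap $\Delta$, and the $n$ correct answers are distinct.

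Let $N_t$ be the expected number of pulls of arm $t$ under $\mu^0$. The relative entropy between the laws of the run under $\mu^0$ and under $\mu^t$ is $N_t\Delta^2/2$. By Pinsker's and Jensen's inequalities, the average probability of success over $t\in[n]$ is at most
$$\frac1n+\frac1n\sum_{t=1}^n\sqrt{\frac{N_t\Delta^2}4}\le\frac1n+\sqrt{\frac{T\Delta^2}{4n}}\le\frac12.\qquad\square$$
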